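\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{On the minimax integrated mean squared error of density estimation for linear processes with remote coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $X_t=\sum_{i\ge0}a_i\varepsilon_{t-i}$ be an invertible linear process with summable coefficients $a_i=O(i^{-\kappa})$, $\kappa>0$, at least $M\ge2$ of which are bounded away from zero. Suppose that the innovations are centered, have a stretched exponential moment, and have a characteristic function with $u^\beta\phi_\varepsilon(u)\in L^1\cap L^\infty$, $\beta\ge1$. The wavelet estimator of Beknazaryan, Sang and Adamic estimates the marginal density with integrated mean squared error $O(n^{-2M\beta/(2M\beta+1)})$. We show that, over sufficiently large bounded classes of these processes, the minimax error is, up to a power of $\log n$,
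\[
n^{-1+\rho},\qquad \rho=\frac{(1-2\kappa M\beta)_+}{2(M+1)(\beta+1)}.
\]
So the parametric rate is attainable up to logarithms exactly when $\kappa\ge1/(2M\beta)$. The upper bound is attained adaptively. The lower bound holds even for known coefficients, and its polynomial factor comes from one small coefficient at lag $2n$. We also show that, without polynomial decay, the nearly parametric rate for infinitely many nonzero coefficients cannot be sharpened. For every $\rho_n\to0$ there is a fixed, known, invertible coefficient sequence for which no estimator has error $O(n^{-1+\rho_n})$ under every such innovation law.

\vskip.2cm\noindent{\bf Keywords}: linear process, density estimation, minimax lower bound, characteristic function, low-rank matrix, independence polynomial
\end{abstract}

\section{Introduction}

We observe a stretch $X_1,\dots,X_n$ of the linear process
\begin{equation}\label{lp}
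X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i},\qquad a_0=1,
\end{equation}
whose innovations are i.i.d.\ with density $g$. We ask how small the integrated mean squared error (IMSE) of an arbitrary estimator of the marginal density $f$ can be.

The known upper bounds are of two kinds. Those of the first kind come from smoothing the empirical distribution. Kernel estimators were analyzed by Hall and Hart (1990) and Wu and Mielniczuk (2002). Schick and Wefelmeyer (2008) obtained nearly parametric rates for them, in weighted $L^1$ norms, when infinitely many coefficients are nonzero. For mixing sequences, Ammous, Dedecker and Duval (2023) threshold the empirical characteristic function. Our starting point is the wavelet result of Beknazaryan, Sang and Adamic (2022). In particular, they prove that if the coefficients are summable, at least $M$ of them are nonzero, the innovations have finite variance, and
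\begin{equation}\label{bsa}
u^\beta\phi_\varepsilon(u)\in L^1(\R)\cap L^\infty(\R)
\end{equation}
for some $\beta\ge1$, then a linear wavelet estimator has IMSE $O(n^{-2M\beta/(2M\beta+1)})$. With infinitely many nonzero coefficients this gives $O(n^{-1+\eta})$ for each $\eta>0$. The optimality statement in that paper refers to independent observations from a general smooth density. It does not give a lower bound within the model \eqref{lp}.

Bounds of the second kind use the convolution structure of $f$, an idea that goes back to Frees (1994). Saavedra and Cao (2000) reached the IMSE $O(1/n)$ for finite moving averages. Schick and Wefelmeyer (2007) proved root-$n$ consistency in the supremum norm for invertible processes of infinite order. Their conditions include $\sum i|a_i|<\infty$ and a decay condition on the autoregression coefficients. Truquet (2016) treats related nonlinear models. Thus the wavelet bound depends on the number of nonzero coefficients but not on their lags, while the parametric bounds restrict the lags. We know of no lower bound in the literature that says how much of this restriction is needed under \eqref{bsa}.

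We answer this for invertible processes with light-tailed innovations. Suppose that $|a_i|\le Ki^{-\kappa}$ and that $M\ge2$ coefficients are bounded away from zero. Theorem \ref{main} determines the minimax IMSE up to logarithmic factors. It is always polynomially smaller than the wavelet bound, and it is polynomially larger than $1/n$ exactly when $\kappa<1/(2M\beta)$. Theorem \ref{fixed} gives a lower bound for a single coefficient sequence that does not depend on $n$. It shows that, under the assumptions of the wavelet theorem, the conclusion ``$O(n^{-1+\eta})$ for each $\eta>0$'' cannot be replaced by any prescribed rate $n^{-1+o(1)}$, whatever the estimator.

A coefficient $\delta$ at an isolated lag beyond $n$ adds a separate noise term to each observation, and so hides the innovations below the scale $\delta$. For the lower bound we choose innovation laws for which the likelihood can be expressed exactly through the independence polynomial of a graph of bounded degree. For the upper bound we use the joint empirical characteristic function of a residual and a prediction. On frequency windows of length about $1/\delta$ it is a noisy matrix of low rank, and its diagonal estimates the characteristic function of $X_t$. The whole diagonal can be recovered at nearly the cost of a single entry.

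Section \ref{results} gives the estimator, the assumptions and the theorems. Section \ref{examples} gives examples, and Section \ref{proofs} contains the proofs.

We write $\iota$ for the imaginary unit and put $Y_t=X_t-\varepsilon_t$. The characteristic functions of $X_t$, $Y_t$ and $\varepsilon_t$ are $\phi$, $\phi_Y$ and $\phi_\varepsilon$, and $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. The norm of $L^2(\R)$ is $\|\cdot\|$, the $L^q$ norm of a random variable is $\|\cdot\|_q$, and the $\ell^p$ norm of a sequence is $|\cdot|_p$. Finally,
\[
[\psi]_\beta=\int_\R|u|^\beta|\psi(u)|\,du+\sup_u|u|^\beta|\psi(u)|.
\]

\section{Main results}\label{results}

We first define the estimator. It depends only on the data. Let $\ell=\lceil\log n\rceil$ and $m=\lfloor n/6\rfloor$, and let $N$ be the least power of two with $N\ge n$. Put $u_k=k/\ell^3$ for $k\in\Z$, and $\mathcal K=\{-N,\dots,N-1\}$. All minimizers below are chosen measurably.

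{\bf Step 1} (residuals). Put $\hat\Gamma(k)=m^{-1}\sum_{t=m+1}^{2m}X_tX_{t-k}$ for $0\le k\le m$. Let $\hat h$ minimize $\sum_{j,k=0}^mb_jb_k\hat\Gamma(|j-k|)$ over $b\in\R^{m+1}$ with $b_0=1$ and $|b|_1\le\ell$. For $4m<t\le5m$ define the residual $e_t=\sum_{j=0}^m\hat h_jX_{t-j}$ and the prediction $V_t=X_t-e_t$. Set
\[
\hat\Phi_{jk}=\frac1m\sum_{t=4m+1}^{5m}e^{\iota u_je_t+\iota u_kV_t},\qquad j,k\in\mathcal K.
\]

{\bf Step 2} (low-rank fits). For each power of two $w$ with $1\le w\le n^{1/4}$, split $\mathcal K$ into consecutive blocks $I$ of $w$ indices. For a complex matrix $\Psi$ put
\[
\|\Psi\|_I=\max_{\emptyset\ne S\subset I}|S|^{-1/2}\|\Psi_{S\times S}\|_{\rm op}.
\]
Among the $I\times I$ matrices that satisfy
\begin{equation}\label{feasible}
\operatorname{rank}\Psi\le\ell,\qquad \|\Psi-\hat\Phi\|_I\le\lambda:=\ell^5n^{-1/2},
\end{equation}
let $\hat\Psi_I$ minimize $|\diag\Psi|_2$. If there is no such matrix, put $\hat\Psi_I=0$. Concatenate the diagonals of the $\hat\Psi_I$ and project each entry onto the closed unit disc. Call the result $d^{w}\in\C^{\mathcal K}$.

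{\bf Step 3} (validation). Put $\check\phi_k=m^{-1}\sum_{t=5m+1}^{6m}e^{\iota u_kX_t}$ for $k\in\mathcal K$, and let $\hat w$ minimize $|d^w-\check\phi|_2$. With $R=\pi\ell^3$, the estimator is
\begin{equation}\label{estimator}
\tilde f_n(x)=\frac{\mathbf 1_{\{|x|\le R\}}}{2R}\operatorname{Re}\sum_{k\in\mathcal K}d_k^{\hat w}e^{-\iota u_kx}.
\end{equation}

\begin{assumption}\label{A1}
The innovations satisfy $\E\varepsilon_1=0$, $\E\exp(|\varepsilon_1|^{1/2})\le L$ and $[\phi_\varepsilon]_\beta\le L$. We denote the set of such densities $g$ by $\mathcal G(\beta,L)$.
\end{assumption}

\begin{assumption}\label{A2}
We have $a_0=1$, $|a|_1\le K$ and $(\sum a_iz^i)^{-1}=\sum_{i\ge0}h_iz^i$ with $|h|_1\le K$. At least $M$ coefficients, counting $a_0$, have modulus at least $1/K$, and $|a_i|\le Ki^{-\kappa}$ for all $i\ge1$. We denote the set of such sequences by $\mathcal A(M,\kappa,K)$.
\end{assumption}

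We call $a$ \emph{invertible} if both $a$ and $h$ are absolutely summable. For $\beta\ge1$, every process satisfying Assumptions \ref{A1} and \ref{A2} satisfies the hypotheses of the wavelet theorem quoted above.

\begin{theorem}\label{main}
Let $M\ge2$, $\beta\ge1$, $\kappa>0$ and
\[
\rho=\frac{(1-2\kappa M\beta)_+}{2(M+1)(\beta+1)}.
\]
{\rm(a)} For all $K$ and $L$ there is a constant $C$ such that, for all large $n$,
\[
\sup_{a\in\mathcal A(M,\kappa,K)}\ \sup_{g\in\mathcal G(\beta,L)}\E\|\tilde f_n-f\|^2\le Cn^{-1+\rho}(\log n)^C.
\]
{\rm(b)} There are constants $K_0(M,\kappa)$, $L_0(\beta)$ and $c>0$ such that, for $K\ge K_0$, $L\ge L_0$ and all large $n$,
\[
\sup_{a\in\mathcal A(M,\kappa,K)}\ \inf_{\hat f}\ \sup_{g\in\mathcal G(\beta,L)}\E\|\hat f-f\|^2\ge cn^{-1+\rho}.
\]
The infimum is over all estimators based on $X_1,\dots,X_n$, which may depend on $a$.
\end{theorem}

If infinitely many coefficients are nonzero, we may choose $M\ge\max\{2,1/(2\kappa\beta)\}$ and then take $K$ large. This gives the following.

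\begin{corollary}\label{cor}
Let $\beta\ge1$. Let $a$ be invertible, with infinitely many nonzero terms and with $a_i=O(i^{-\kappa})$ for some $\kappa>0$. Then $\E\|\tilde f_n-f\|^2=O(n^{-1}(\log n)^C)$ for some $C$, uniformly over $\mathcal G(\beta,L)$.
\end{corollary}

No weaker monotone decay condition suffices.

\begin{theorem}\label{fixed}
Let $\beta\ge1$, $L\ge L_0(\beta)$ and $\rho_n\to0$. Let $\Lambda$ be a positive nonincreasing sequence with $\sup_ii^\kappa\Lambda(i)=\infty$ for every $\kappa>0$. Then there is a sequence $a$ with infinitely many nonzero terms,
\[
a_0=1,\qquad\sum_{i\ge1}|a_i|\le\frac12,\qquad\sum_i|a_i|^\gamma<\infty\ \text{ for all }\gamma>0,\qquad|a_i|\le\Lambda(i)\ \text{ for }i\ge1,
\]
which has the following property. For every sequence of estimators $\hat f_n$, possibly depending on $a$, there is one density $g\in\mathcal G(\beta,L)$ such that
\[
\limsup_{n\to\infty}\ n^{1-\rho_n}\,\E\|\hat f_n-f\|^2=\infty.
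\]
\end{theorem}

\begin{remark}
Theorem \ref{main} also holds if $|a_i|\le Ki^{-\kappa}$ is replaced by $\sum_{i\ge1}i^\kappa|a_i|\le K$. This class is smaller, and for large $K$ it still contains the sequences used in part (b). In our setting, therefore, the weight $i$ in the condition $\sum i|a_i|<\infty$ can be lowered to $i^{1/(2M\beta)}$ at a logarithmic cost. Any smaller power has a polynomial cost.
\end{remark}

\begin{remark}
The coefficient sequence in Theorem \ref{main}(b) depends on $n$ when $\rho>0$. This cannot be avoided, because by part (a) a fixed invertible moving average of finite order with two or more nonzero coefficients has IMSE $O(n^{-1}(\log n)^C)$. In Theorem \ref{fixed} neither $a$ nor $g$ depends on $n$.
\end{remark}

\begin{remark}
The lower bounds carry over to every larger class of processes. The upper bound uses invertibility and the moment condition in Assumption \ref{A1}, neither of which the wavelet theorem needs. We have not determined the correct power of $\log n$, and we do not claim that Step 2 can be computed efficiently.
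\end{remark}

\section{Examples}\label{examples}

{\it Case 1}. Let $M=2$ and $\beta=1$. The wavelet bound is $n^{-4/5}$. Up to logarithms, the minimax IMSE is $n^{-(11+4\kappa)/12}$ for $0<\kappa<1/4$ and $n^{-1}$ for $\kappa\ge1/4$. In the first range the lower bound is proved for
\[
X_t=\varepsilon_t+\tfrac14\varepsilon_{t-1}+(2n)^{-\kappa}\varepsilon_{t-2n}.
\]
Without the last term, whose coefficient tends to zero, the IMSE would be $O(n^{-1}(\log n)^C)$.

{\it Case 2}. Centered Gaussian innovations satisfy Assumption \ref{A1} for every $\beta$, and centered $\chi^2_6$ innovations satisfy it for $\beta<2$, with a suitable $L$. For the class with $M=4$ and $\beta=3/2$, the wavelet bound is $n^{-12/13}$, whereas $\rho=(1-12\kappa)_+/25$. Cauchy innovations, and coefficient sequences with a root on the unit circle, lie outside Theorem \ref{main}(a).

{\it Case 3}. Take $\Lambda(i)=\exp(-\sqrt{\log i})$ and $\rho_n=1/\log\log n$ in Theorem \ref{fixed}. For the resulting coefficients and each $\eta>0$, some wavelet estimator has IMSE $O(n^{-1+\eta})$ for every $g\in\mathcal G(\beta,L)$. No estimator has IMSE $O(n^{-1}(\log n)^C)$ for every such $g$, whatever the value of $C$.

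\section{Proofs}\label{proofs}

Subsections \ref{prelim}--\ref{counting} prepare the upper bound, Subsection \ref{remote} prepares the lower bounds, and Subsection \ref{final} completes the proofs.

For the upper bound, Assumptions \ref{A1} and \ref{A2} are in force with $M\ge2$ and $\beta\ge1$. We may assume $\kappa\le1/(2M\beta)$, since the class shrinks as $\kappa$ grows. The constants $c,C$ and the meaning of ``$n$ is large'' depend only on $M,\beta,\kappa,K,L$, and $n$ is always large. We write $x\lessapprox y$ for $x\le C\ell^Cy$. An event holds \emph{with high probability} if its complement has probability at most $Cn^{-3}$. Note that $1/\ell!$ tends to zero faster than any power of $n$.

\subsection{Moments and characteristic functions}\label{prelim}

\begin{lemma}\label{moments}
Let $q\ge2$, let $b$ be a deterministic sequence, and let $\hat\phi_Y(u)$ be the average of $e^{\iota uY_t}$ over $m$ consecutive times. Then
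\begin{gather}
\Big\|\sum_sb_s\varepsilon_s\Big\|_q\le Cq^{5/2}|b|_2,\qquad
\|\hat\Gamma(k)-\E X_0X_k\|_q\le Cq^{9/2}n^{-1/2},\label{m1}\\
\|\hat\phi_Y(u)-\phi_Y(u)\|_q\le Cq^{5/2}|u|n^{-1/2}.\label{m2}
\end{gather}
\end{lemma}

\begin{proof}
Assumption \ref{A1} gives $\|\varepsilon_1\|_q\le Cq^2$, and hence $\|X_1\|_q\le Cq^2$. Real martingale differences satisfy $\|\sum\xi_s\|_q^2\le(q-1)\sum\|\xi_s\|_q^2$ (Rio (2009)). This gives the first bound.

Let $F$ be a real function of the innovations, and let $F^{(s)}$ be obtained by resampling $\varepsilon_s$. As in Wu (2005), Jensen's inequality gives $\|\E[F|\mathcal F_s]-\E[F|\mathcal F_{s-1}]\|_q\le\|F-F^{(s)}\|_q$. Therefore
\[
\|F-\E F\|_q^2\le q\sum_s\|F-F^{(s)}\|_q^2.
\]
Put $p_s=\sum_t|a_{t-s}|$, where $t$ runs over the $m$ times in question and $a_i=0$ for $i<0$. Then $\sum p_s^2\le K^2m$. For $F=\hat\Gamma(k)$ we have $\|F-F^{(s)}\|_q\le Cq^4(p_s+p_{s+k})/m$. For the real and imaginary parts of $\hat\phi_Y(u)$ the corresponding bound is $Cq^2|u|p_s/m$. The other two claims follow.
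\end{proof}

We turn these into tail bounds by Markov's inequality, $\P(|\xi|>e^5\|\xi\|_\ell)\le n^{-5}$.

\begin{lemma}\label{cf}
Put $\phi^*(p)=\sup_{[p,p+1]}|\phi_\varepsilon|$ for $p\in\Z$. Then
\begin{gather}
\sum_{|k|\le2N}|\phi_\varepsilon(\alpha u_k)|\le C\ell^4\quad\text{for }|\alpha|\ge1/K,\label{c1}\\
|\phi_\varepsilon(u)|\le\exp(-c\min\{1,u^2\}),\label{c2}\\
\sum_{|p|\le n^2}(1+|p|)^\beta\phi^*(p)\le C\ell^5,\qquad
\sum_{k\in\mathcal K}(1+|u_k|)^\beta|\phi_\varepsilon(u_k)|\le C\ell^8.\label{c3}
\end{gather}
\end{lemma}

\begin{proof}
Since $\beta\ge1$, we have $|\phi_\varepsilon(u)|\le\min\{1,L/|u|\}$. This gives \eqref{c1}. It also gives $1-|\phi_\varepsilon(u)|^2\ge3/4$ for $|u|\ge2L$. Iterating the standard inequality $1-|\phi_\varepsilon(2u)|^2\le4(1-|\phi_\varepsilon(u)|^2)$ then yields \eqref{c2}.

On an interval $J$ of length $\ell^{-3}$, the function $\phi_\varepsilon$ differs from a Taylor polynomial $P$ of degree less than $\ell$ by at most $\E|\varepsilon_1|^\ell\ell^{-3\ell}/\ell!\le1/\ell!$. Expansion in Legendre polynomials gives $\sup_J|P|\le\ell^2|J|^{-1}\int_J|P|$. Hence
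\[
\phi^*(p)\le\ell^5\int_p^{p+1}|\phi_\varepsilon(u)|\,du+2\ell^2/\ell!.
\]
Summing over $p$ proves the first part of \eqref{c3}. The second follows because $[p,p+1)$ contains $\ell^3$ grid points.
\end{proof}

The operator norm of a Toeplitz matrix is at most the sum of the moduli of the values on its diagonals. Thus \eqref{c1} implies that, whenever $x\in\C^{\mathcal K}$ and $U\in\R$ are $\mathcal F_{t-1}$-measurable,
\begin{equation}\label{toeplitz}
\E\Big[\Big|\sum_kx_ke^{\iota u_k(\varepsilon_t+U)}\Big|^2\,\Big|\,\mathcal F_{t-1}\Big]\le C\ell^4|x|_2^2.
\end{equation}

\subsection{Estimation of the residuals}

We measure the remote part of the coefficients by
\[
\bar a_i=|a_i|\min\{1,i/n\},\qquad\delta_n=|\bar a|_2.
\]
Since $\kappa\le1$, we have $\bar a_i\le Kn^{-\kappa}$ and $\delta_n^2\le K^2n^{-\kappa}$. For $4m<t\le5m$ put $r_t=e_t-\varepsilon_t$. Both $r_t$ and $V_t=Y_t-r_t$ are $\mathcal F_{t-1}$-measurable.

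\begin{lemma}\label{residuals}
With high probability, $\max_{4m<t\le5m}|r_t|\le\ell^7(\delta_n+n^{-1/4})$.
\end{lemma}

\begin{proof}
Put $a_i'=(1-1/n)^ia_i$ and $h_i'=(1-1/n)^ih_i$. These sequences are inverse to each other under convolution, so $h-h'=h*h'*(a'-a)$ and $|h-h'|_2\le K^2\delta_n$. For $i>m$ we have $1-(1-1/n)^i\ge1-e^{-1/6}$. Hence $\sum_{i>m}h_i^2\le C\delta_n^2$. With $\mathbf e=(1,0,0,\dots)$, the truncation $h^{(m)}=(h_0,\dots,h_m)$ therefore satisfies $|h^{(m)}*a-\mathbf e|_2\le C\delta_n$. It is admissible in Step 1.

If $b_0=1$, then
\[
\sum_{j,k}b_jb_k\E X_jX_k=(1+|b*a-\mathbf e|_2^2)\,\E\varepsilon_1^2.
\]
Here $\E\varepsilon_1^2\ge c$, because $g\le(2+L)/(2\pi)$. By \eqref{m1}, with high probability the criterion in Step 1 differs from this quantity by at most $C\ell^{13/2}n^{-1/2}$ for all admissible $b$. Comparing $\hat h$ with $h^{(m)}$ gives
\[
|\hat h*a-\mathbf e|_2\le C\ell^4(\delta_n+n^{-1/4}).
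\]
Now write
\[
r_t=\sum_{2m<s<t}(\hat h*a)_{t-s}\varepsilon_s+\sum_{j=0}^m\hat h_j\sum_{s\le2m}a_{t-j-s}\varepsilon_s.
\]
The vector $\hat h$ is $\mathcal F_{2m}$-measurable. Applying \eqref{m1} conditionally on $\mathcal F_{2m}$, we find that with high probability the first sum has modulus at most $C\ell^{5/2}|\hat h*a-\mathbf e|_2$ for all $t$. The inner sums of the second term involve only lags greater than $m$, and there are at most $2m$ different such sums. With high probability all have modulus at most $C\ell^{5/2}\delta_n$. Since $|\hat h|_1\le\ell$, the lemma follows.
\end{proof}

\subsection{Estimation of the diagonals}

\begin{lemma}\label{diagonal}
If an $I\times I$ matrix $\Psi$ has rank at most $p$, then
\[
|\diag\Psi|_2^2\le p^2(1+\log|I|)\|\Psi\|_I^2.
\]
\end{lemma}

\begin{proof}
Let $S$ index the $s$ diagonal entries of largest modulus, and let $x_s$ be the smallest of these moduli. The sum of the moduli of the diagonal entries of a matrix is at most the sum of its singular values. Hence $sx_s\le p\|\Psi_{S\times S}\|_{\rm op}\le p\sqrt s\,\|\Psi\|_I$. So $x_s^2\le p^2\|\Psi\|_I^2/s$, and we sum over $s$.
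\end{proof}

Let $w_*$ be the largest power of two not exceeding $\ell^{-4}/(\delta_n+n^{-1/4})$. It is one of the block sizes in Step 2. Put $W=w_*/\ell^3$, so that
\begin{equation}\label{W}
\tfrac12\le\ell^7(\delta_n+n^{-1/4})W\le1.
\end{equation}
In particular $W\ge1$. From now on the blocks have size $w_*$. We identify $\phi$ with the vector $(\phi(u_k))_{k\in\mathcal K}$ and write $\phi_I$ for its restriction to $I$.

\begin{lemma}\label{oracle}
We have $\E|d^{w_*}-\phi|_2^2\lessapprox n^{-1}\big(1+\sum_I\min\{1,n|\phi_I|_2^2\}\big)$.
\end{lemma}

\begin{proof}
All sums over $t$ run over $4m<t\le5m$. Replace each summand of $\hat\Phi_{jk}$ by its conditional expectation given $\mathcal F_{t-1}$. This gives
\[
\Phi_{jk}=\phi_\varepsilon(u_j)\frac1m\sum_te^{\iota u_jr_t+\iota u_kV_t},\qquad\Phi_{kk}=\phi_\varepsilon(u_k)\hat\phi_Y(u_k).
\]
By \eqref{m2}, \eqref{c3} and $|u\phi_\varepsilon(u)|\le L$,
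\begin{equation}\label{comp}
\E\sum_{k\in\mathcal K}|\phi_\varepsilon(u_k)\hat\phi_Y(u_k)-\phi(u_k)|^2\le\frac Cn\sum_{k\in\mathcal K}u_k^2|\phi_\varepsilon(u_k)|^2\le\frac{C\ell^8}n.
\end{equation}

Since $M\ge2$, we have $|\phi_Y(u)|\le|\phi_\varepsilon(\alpha u)|$ for some $|\alpha|\ge1/K$. By \eqref{c1}, \eqref{m2}, Lemma \ref{residuals} and $w_*\le n^{1/4}$, the following event $\mathcal E$ has high probability:
\[
W\max_t|r_t|\le1,\qquad\sum_{|k|<w_*}|\hat\phi_Y(u_k)|\le C\ell^4.
\]

\emph{The matrix $\hat\Phi-\Phi$ is small.} Fix a block $I$ with first index $k_0$. For $y\in\C^I$ put $P_y(z)=\sum_ky_ke^{\iota u_kz}$. On $\mathcal E$ the Toeplitz bound gives $m^{-1}\sum_t|P_y(Y_t)|^2\le C\ell^4|y|_2^2$ for all $y$. Expanding $e^{-\iota(u_k-u_{k_0})r_t}$ shows that, on $\mathcal E$,
\[
|P_y(V_t)|\le\sum_{p\ge0}\frac{|P_{y^{(p)}}(Y_t)|}{p!},\qquad y_k^{(p)}=y_k\Big(\frac{u_k-u_{k_0}}W\Big)^p.
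\]
As $|y^{(p)}|_2\le|y|_2$, Minkowski's inequality gives $m^{-1}\sum_t|P_y(V_t)|^2\le C\ell^4|y|_2^2$ on $\mathcal E$.

Let $x,y$ be fixed unit vectors supported on a set $S\subset I$ of size $s$. Then $m\operatorname{Re}x^\top(\hat\Phi-\Phi)y=\sum_t\xi_t$, where
\[
\xi_t=\operatorname{Re}\big\{(P_x(e_t)-\E[P_x(e_t)|\mathcal F_{t-1}])P_y(V_t)\big\}
\]
are martingale differences with $|\xi_t|\le2s$. By \eqref{toeplitz}, their conditional variances sum to at most $v=C\ell^8m$ on $\mathcal E$. The inequality of Freedman (1975) gives
\[
\P\Big(\sum_t\xi_t\ge z,\ \mathcal E\Big)\le\exp\Big(-\frac{z^2}{2(v+2sz)}\Big).
\]
For $z=m\lambda\sqrt s/4$ the right side is at most $e^{-c\ell^2s}$, because $s^3\le n$.

The unit sphere of $\C^S$ has a $1/4$-net of at most $9^{2s}$ points. The operator norm of a matrix $\Psi$ is at most twice the maximum of $\operatorname{Re}x^\top\Psi y$ over pairs of net points. There are at most $(2N)^s$ sets $S$ of size $s$ in all blocks together. A union bound shows that, with high probability, $\mathcal E$ holds and $\|\hat\Phi-\Phi\|_I\le\lambda/2$ for every $I$. We work on this event.

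\emph{The matrix $\Phi$ is close to one of low rank.} For $j,k\in I$, replace the factor $e^{\iota(u_j-u_{k_0})r_t}$ in $\Phi_{jk}$ by the first $\ell$ terms of its Taylor series. After summation over $t$, each term is a function of $j$ times a function of $k$. The resulting matrix $\Phi^\circ$ thus has rank at most $\ell$. Its entries differ from those of $\Phi$ by at most $1/\ell!$, so it satisfies \eqref{feasible}.

The matrix $\hat\Psi_I-\Phi^\circ$ has rank at most $2\ell$, and $\|\hat\Psi_I-\Phi^\circ\|_I\le2\lambda$. Lemma \ref{diagonal} and the minimality of $|\diag\hat\Psi_I|_2$ give
\[
|\diag(\hat\Psi_I-\Phi^\circ)|_2^2\le\min\{C\ell^{13}/n,\ 4|\diag\Phi^\circ|_2^2\}.
\]
Consequently
\[
|\diag\hat\Psi_I-\phi_I|_2^2\le C\min\{\ell^{13}/n,\ |\phi_I|_2^2\}+C|\diag\Phi^\circ-\phi_I|_2^2.
\]
Projection onto the unit disc does not increase this error. Sum over $I$ and use \eqref{comp}. On the exceptional event, $|d^{w_*}-\phi|_2^2\le8N$, which contributes $O(n^{-2})$.
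\end{proof}

\subsection{The number of significant blocks}\label{counting}

A large $\delta_n$ forces short blocks, but it also makes $\phi$ decay faster. The next lemma balances these two effects.

\begin{lemma}\label{count}
We have $\sum_I\min\{1,n|\phi_I|_2^2\}\lessapprox n^\rho$.
\end{lemma}

\begin{proof}
The frequencies of a block lie in an interval $[pW,(p+1)W)$ with $p\in\Z$. The blocks with $p\in\{-1,0\}$ contribute at most $2$, and on all other blocks $|u_k|\ge W$. Let $i_1=0,i_2,\dots,i_M$ be distinct lags with $|a_{i_j}|\ge1/K$. They are at most $K^{2/\kappa}$. Recall that $\phi(u)=\prod_i\phi_\varepsilon(a_iu)$.

\emph{Case 1: $\delta_n\le n^{-1/4}$.} Then $W\ge n^{1/4}/(4\ell^7)$. We have $|\phi(u)|^2\le C|u|^{-2M\beta}|u|^\beta|\phi_\varepsilon(u)|$. By \eqref{c3} and $M\beta\ge2$, the other blocks contribute at most $Cn\ell^8W^{-4}\lessapprox1$.

In the remaining cases $\delta_n>n^{-1/4}$, so $\delta_nW\ge1/(4\ell^7)$ by \eqref{W}.

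\emph{Case 2: $\bar a_i\le\delta_n/\ell$ for all $i$.} For $|u|\ge\ell/\delta_n$,
\[
\sum_i\min\{1,a_i^2u^2\}\ge\sum_i\bar a_i^2\ell^2/\delta_n^2=\ell^2.
\]
So $|\phi(u)|\le e^{-c\ell^2}$ by \eqref{c2}. At most $C\ell^8$ blocks contain a frequency with $|u_k|<\ell/\delta_n$, and the sum is again $\lessapprox1$.

\emph{Case 3: $\bar a_i>\delta_n/\ell$ for some $i=i_{M+1}$.} Then $\delta_n\le K\ell n^{-\kappa}$. Also $i_{M+1}$ differs from $i_1,\dots,i_M$, since $\bar a_{i_j}\le C/n$ for $j\le M$. Each $\alpha\in\{a_{i_2},\dots,a_{i_{M+1}}\}$ satisfies $|\alpha|W\ge1/(4\ell^8)$.

For an integer $q\ge0$ put $T=2^qW$, and consider the group of at most $2^{q+1}$ blocks whose intervals lie in $\{T\le|u|\le2T\}$. An interval $[p,p+1]$ meets at most $C\ell^8$ of the sets $\{\alpha u_k:k\in I\}$. If it meets one from this group, then $|\alpha|T\le1+|p|\le n^2$. Summing over the group and using \eqref{c3}, we get
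\[
\sum_I\max_{k\in I}|\phi_\varepsilon(\alpha u_k)|\lessapprox(|\alpha|T)^{-\beta},\qquad\sum_I\sum_{k\in I}|\phi_\varepsilon(u_k)|\lessapprox T^{-\beta}.
\]
Moreover,
\[
|\phi_I|_2\le|\phi_I|_1\le\Big(\sum_{k\in I}|\phi_\varepsilon(u_k)|\Big)\prod_{j=2}^{M+1}\max_{k\in I}|\phi_\varepsilon(a_{i_j}u_k)|.
\]
H\"older's inequality with $M+1$ factors gives
\[
\sum_I|\phi_I|_2^{1/(M+1)}\lessapprox\big(T^{-M\beta}(\delta_nT)^{-\beta}\big)^{1/(M+1)}\lessapprox2^{-q\beta}\delta_n^{M\beta/(M+1)}\lessapprox2^{-q\beta}n^{-\kappa M\beta/(M+1)}.
\]
Now use $\min\{1,x^2\}\le x^{1/(M+1)}$ with $x=\sqrt n|\phi_I|_2$. Up to a factor $C\ell^C$, the group contributes at most
\[
\min\{2^q,\ 2^{-q\beta}n^{\rho(\beta+1)}\}\le n^\rho.
\]
There are $O(\ell)$ groups.
\end{proof}

\subsection{A lower bound from one remote coefficient}\label{remote}

The notation of this subsection is independent of the preceding three. Fix $M\ge1$, lags $0=i_1<\dots<i_M$, and real numbers $\alpha_1=1,\alpha_2,\dots,\alpha_M$. Put
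\[
A=\sum_j|\alpha_j|,\qquad\mu=\min\Big\{\Big|\sum_jp_j\alpha_j\Big|:0\ne p\in\{0,\pm1,\pm2\}^M\Big\}.
\]
Call the $\alpha_j$ \emph{separated} if $\mu>0$. This excludes only finitely many hyperplanes. Call a density \emph{band-limited} if it is symmetric and its characteristic function has compact support. We study the process
\begin{equation}\label{model}
X_t=\sum_{j=1}^M\alpha_j\varepsilon_{t-i_j}+\delta\varepsilon_{t-2n},\qquad n\ge i_M,\quad0<\delta\le\frac\mu{13A}.
\end{equation}

\begin{proposition}\label{prop}
Let the $\alpha_j$ be separated, let $0<\eta\le1/2$, and let $g$ be a band-limited density with characteristic function $\omega$. There is $c_0>0$, independent of $n$ and $\delta$, such that the following holds whenever
\[
H:=(n\delta^{2M\beta})^{1/(2(M+1)(\beta+1))}\ge1/c_0.
\]
There is a finite family $(g_\theta)_{\theta\in\Theta}$ of band-limited densities, with characteristic functions $\omega_\theta$, such that $|g_\theta-g|\le\eta g$ and $[\omega_\theta-\omega]_\beta\le\eta$, and every estimator satisfies
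\[
\frac1{|\Theta|}\sum_\theta\P_\theta\big(\|\hat f-f_\theta\|^2\ge c_0H/n\big)\ge\frac14.
\]
Here $\P_\theta$ is the law of $(X_1,\dots,X_n)$ and $f_\theta$ is the marginal density in \eqref{model} under the innovation density $g_\theta$.
\end{proposition}

We construct the family, prove two lemmas, and then prove the proposition. The perturbations are localized in frequency, as in lower bounds for deconvolution (Fan (1991)).

Choose $\Omega\ge1$ with $\omega(u)=0$ for $|u|\ge\Omega$. For an integer $D\ge1$ put
\[
B=\frac{10A\Omega}\mu,\qquad T=\frac{B^2D}\delta,\qquad\nu_0=0,\qquad\nu_{\pm k}=\pm\Big(T+\frac{kB}\delta\Big)\quad(1\le k\le D).
\]
Thus $T\le|\nu_k|\le(1+1/B)T$ for $k\ne0$. For $\theta\in\Theta=\{0,1\}^D$ define
\begin{equation}\label{family}
\begin{split}
g_*(x)&=g(x)\Big(1+\tau_*\sum_{0<|k|\le D}e^{\iota\delta\nu_kx}\Big),\\
g_\theta(x)&=g_*(x)+\tau g(x)\sum_{j=1}^M\sum_{0<|k|\le D}\theta_{|k|}e^{\iota\alpha_j\nu_kx},
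\end{split}
\end{equation}
where
\[
\eta'=\frac\eta{6(M+1)\Omega(4A)^\beta},\qquad\tau_*=\frac{\eta'}{D(\delta T)^\beta},\qquad0<\tau\le\frac{\eta'}{DT^\beta}.
\]
We have $|\alpha_j|\ge\mu\ge13\delta$, and $\big||\alpha_j|-|\alpha_{j'}|\big|\ge\mu$ for $j\ne j'$. It follows that the frequencies $0$, $\delta\nu_k$ and $\alpha_j\nu_k$ ($k\ne0$) are at mutual distance at least $B\ge2\Omega$. In particular $g_*$ and $g_\theta$ integrate to one. Both differ from $g$ by at most $2(M+1)\eta'g\le\eta g$, so they are band-limited densities and $g_*\ge g/2$. A term of \eqref{family} with frequency $\xi$ adds at most $3\Omega(2|\xi|)^\beta$ times its amplitude to $[\omega_\theta-\omega]_\beta$. Hence $[\omega_\theta-\omega]_\beta\le\eta$.

The largest permitted value of $\tau_*\tau^M$ is a constant multiple of $\delta^{M\beta}D^{-(M+1)(\beta+1)}$. We may therefore take $D=\lfloor c_1H\rfloor$, with $c_1>0$ independent of $n$ and $\delta$, and choose $\tau$ so that
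\begin{equation}\label{sigma}
\sigma:=\tau_*\tau^M=2^{-M-6}n^{-1/2}.
\end{equation}
We shall take $c_0\le c_1$, so that $D\ge\max\{1,c_1H/2\}$.

The sample depends on the innovations at the \emph{near} sites $1-i_M,\dots,n$ and at the \emph{remote} sites $t-2n$, $1\le t\le n$. These two sets are disjoint. Let $Q$ be the law under which these innovations are independent, with density $g_*$ at near sites and $g$ at remote sites. Make $\{1,\dots,n\}$ into a graph by joining $t\ne t'$ when $\{t-i_j\}_j$ and $\{t'-i_j\}_j$ intersect. Its degrees are at most $M^2-1$. Define
\[
z_t=2\sigma\sum_{k=1}^D\theta_k\cos(\nu_kX_t)\prod_{j=1}^M\frac g{g_*}(\varepsilon_{t-i_j}),\qquad Z_\theta=\sum_J\prod_{t\in J}z_t,
\]
where $J$ runs over the independent sets of the graph, including the empty set.

\begin{lemma}\label{exact}
The law $\P_\theta$ is the image of the measure $Z_\theta\,dQ$ under $(X_1,\dots,X_n)$.
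\end{lemma}

\begin{proof}
Expand the joint density $\prod_sg_\theta(\varepsilon_s)$ by choosing one summand of \eqref{family} at each site. A near site is either \emph{blank}, with factor $g_*$, or has a label $(j,k)$, with factor $\tau\theta_{|k|}g(x)e^{\iota\alpha_j\nu_kx}$. At remote sites we expand $g_*$ as well. So the site $t-2n$ has either a label $(j,k)$ or an index $k_t$. Its factor is $g$ if $k_t=0$, and $\tau_*g(x)e^{\iota\delta\nu_{k_t}x}$ if $k_t\ne0$.

Each term of the expansion is a finite complex measure. Consider a term whose image is nonzero. Then it gives a nonzero integral to $\exp(-\iota\sum_tv_tX_t)$ for some $v\in\R^n$, and this integral factors over the sites. Put $v_t=0$ and $k_t=0$ for $t\notin\{1,\dots,n\}$, and let $v_s^*=\sum_j\alpha_jv_{s+i_j}$. Since no factor vanishes,
\[
\begin{array}{ll}
|v_s^*|<3\delta T&\text{if the near site $s$ is blank},\\[2pt]
|v_s^*-\alpha_j\nu_k|<\Omega&\text{if the near site $s$ has label $(j,k)$},\\[2pt]
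|v_t-\nu_{k_t}|<\Omega/\delta&\text{if the site $t-2n$ has index $k_t$},\\[2pt]
|\delta v_t-\alpha_j\nu_k|<\Omega&\text{if the site $t-2n$ has label $(j,k)$}.
\end{array}
\]

We first exclude the last possibility. If it occurs, take the largest such $t$. Then $|v_t|\ge\mu T/(2\delta)>6AT$, while $|v_{t'}|\le3T$ for $t'>t$. As $\alpha_1=1$ and $i_1=0$, this gives $|v_t^*|>3AT$. That is incompatible with each of the first two lines.

Thus $|v_t/T-\sgn k_t|\le2/B$ for all $t$. For every near site $s$ it follows that
\[
\Big|\frac{v_s^*}T-\sum_p\alpha_p\sgn k_{s+i_p}\Big|\le\frac{2A}B.
\]
If $s$ is blank, the sum here has modulus at most $2A/B+3\delta<\mu$. By the definition of $\mu$, all $k_{s+i_p}$ are zero.

If $s$ has label $(j,k)$, the sum is within $4A/B<\mu$ of $\alpha_j\sgn k$. By the definition of $\mu$, we get $k_{s+i_p}=0$ for $p\ne j$. Then
\[
|\alpha_j|\,|\nu_{k_{s+i_j}}-\nu_k|<\Omega+A\Omega/\delta<\mu B/\delta,
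\]
which forces $k_{s+i_j}=k$.

Consequently $J=\{t:k_t\ne0\}$ is an independent set. For $t\in J$, the site $t-i_j$ has label $(j,k_t)$, and all other near sites are blank. A term of this form has $Q$-density
\[
\prod_{t\in J}\Big(\sigma\theta_{|k_t|}e^{\iota\nu_{k_t}X_t}\prod_j\frac g{g_*}(\varepsilon_{t-i_j})\Big).
\]
The terms of this form add up to $Z_\theta\,dQ$, and all other terms have image zero.
\end{proof}

The next proof uses the classical recursion for ratios of independence polynomials; see Scott and Sokal (2005) and Weitz (2006).

\begin{lemma}\label{tv}
If $\theta$ and $\theta'$ differ in one coordinate, then the total variation distance between $\P_\theta$ and $\P_{\theta'}$ is at most $1/8$.
\end{lemma}

\begin{proof}
Let $z_t'$ and $y'$ refer to $\theta'$. Since $g/g_*\le2$ and $D\sigma\le(\eta')^{M+1}$,
\[
|z_t|,|z_t'|\le(2\eta')^{M+1}\le\zeta:=\frac1{4M^2},\qquad|z_t-z_t'|\le\Delta:=2^{M+1}\sigma.
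\]
For $U\subset\{1,\dots,n\}$, let $Z(U)$ be the sum defining $Z_\theta$ restricted to $J\subset U$. For $t\in U$ put $y(U,t)=Z(U)/Z(U\setminus\{t\})-1$. We show by induction on $|U|$ that
\begin{equation}\label{ratios}
Z(U)>0,\qquad|y(U,t)|\le2\zeta,\qquad|y(U,t)-y'(U,t)|\le4\Delta,
\end{equation}
where the first two claims are made for both $\theta$ and $\theta'$.

We have $Z(\emptyset)=1$. Let $t_1,\dots,t_d$ be the neighbors of $t$ in $U$, and put $U_p=U\setminus\{t,t_1,\dots,t_{p-1}\}$. Then $Z(U)=Z(U_1)+z_tZ(U_{d+1})$, and so
\[
y(U,t)=z_t\prod_{p=1}^d\big(1+y(U_p,t_p)\big)^{-1}.
\]
Because $d+1\le M^2$, we have $(1-2\zeta)^{-(d+1)}\le2$. Thus the product and each of its partial derivatives are bounded by $2$ on $[-2\zeta,2\zeta]^d$. This gives $|y|\le2\zeta$, hence $Z(U)>0$, and also $|y-y'|\le2\Delta+8\zeta d\Delta\le4\Delta$. This proves \eqref{ratios}.

Put $y_t=y(\{1,\dots,t\},t)$, so that $Z_\theta=\prod_t(1+y_t)$. Let $\mathcal H_t$ be generated by all near innovations and by $\varepsilon_{s-2n}$, $1\le s\le t$. Then $y_t$ is $\mathcal H_t$-measurable, and it equals $z_t$ times a bounded $\mathcal H_{t-1}$-measurable factor. Since $\omega(\delta\nu_k)=0$ for $k\ne0$, we get $\E_Q[y_t|\mathcal H_{t-1}]=0$. So the factors $1+y_t$ are the successive conditional densities of the probability measure $Z_\theta\,dQ$ with respect to $Q$.

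Apply the chain rule, and bound each conditional Kullback--Leibler divergence by the $\chi^2$ divergence. By \eqref{ratios} and \eqref{sigma},
\[
{\rm KL}(Z_\theta\,dQ,\ Z_{\theta'}\,dQ)\le\sum_{t=1}^n\sup\frac{(y_t-y_t')^2}{1+y_t'}\le2n(4\Delta)^2=\frac1{32}.
\]
Pinsker's inequality bounds the total variation distance of these measures by $1/8$. By Lemma \ref{exact}, the same bound holds for $\P_\theta$ and $\P_{\theta'}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The frequencies in \eqref{family} are at least $2\Omega$ apart. So for $1\le k\le D$ and $|x|\le\Omega/A$, the characteristic function of $f_\theta$ satisfies
\[
\phi_\theta(\nu_k+x)=\theta_k\,\sigma\,\omega(\delta x)\prod_{j=1}^M\omega(\alpha_jx).
\]
The $D$ intervals $\nu_k+[-\Omega/A,\Omega/A]$ are disjoint. On each, the two possible functions are at squared $L^2$ distance at least $c_2\sigma^2$. Here $c_2>0$ is independent of $\delta$, by continuity of $\omega$ at zero.

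We finish with Assouad's argument (Tsybakov (2009), Chapter 2). Let $\hat\theta_k\in\{0,1\}$ select the function that is closer to the Fourier transform of $\hat f$ on the $k$th interval. By Plancherel's identity,
\[
2\pi\|\hat f-f_\theta\|^2\ge\tfrac14c_2\sigma^2\,\#\{k:\hat\theta_k\ne\theta_k\}.
\]
For uniformly distributed $\theta$, Lemma \ref{tv} gives $\P(\hat\theta_k\ne\theta_k)\ge7/16$ for each $k$. The fraction of wrong coordinates lies in $[0,1]$ and has mean at least $7/16$. So it is at least $1/4$ with probability at least $1/4$. Since $D\sigma^2$ is at least a constant multiple of $H/n$, the proposition follows.
\end{proof}

We start the constructions from a product of the type used by Ingham (1934). Let $b_k$ be proportional to $k^{-3/2}$, with $2\sum_{k\ge1}b_k=1$. Let $g_0$ be the density proportional to
\[
\prod_{k\ge1}\Big(\frac{\sin b_kx}{b_kx}\Big)^2.
\]
Each factor with $b_k|x|\ge2$ is at most $1/4$, so $g_0(x)\le C\exp(-c|x|^{2/3})$. The product is the characteristic function of $\sum b_k(U_k+U_k')$, where the $U_k,U_k'$ are independent and uniform on $[-1,1]$. This sum has a continuous, symmetric, unimodal density with support $[-1,1]$. By Fourier inversion, the characteristic function $\omega_0$ of $g_0$ is proportional to that density. So it is positive on $(-1,1)$ and zero elsewhere. We set
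\[
L_0(\beta)=\max\Big\{2\int e^{\sqrt{|x|}}g_0(x)\,dx,\ [\omega_0]_\beta+1\Big\}.
\]

\subsection{Proofs of the theorems}\label{final}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $x^w$ be the unit vector in the direction of $d^w-d^{w_*}$, or zero if the two coincide. It is $\mathcal F_{5m}$-measurable. Put $\Xi=\max_w|\langle x^w,\check\phi-\phi\rangle|$. The definition of $\hat w$ gives
\[
|d^{\hat w}-\phi|_2^2-|d^{w_*}-\phi|_2^2\le2\Xi\,|d^{\hat w}-d^{w_*}|_2.
\]
By the triangle inequality, $|d^{\hat w}-\phi|_2\le|d^{w_*}-\phi|_2+2\Xi$.

Let $\hat\phi_Y$ now be computed over $5m<t\le6m$. The vector with entries $\check\phi_k-\phi_\varepsilon(u_k)\hat\phi_Y(u_k)$ is an average of $m$ martingale differences. By \eqref{toeplitz}, its inner product with $x^w$ has second moment at most $C\ell^4/n$. The rest of $\check\phi-\phi$ is bounded by \eqref{comp}. There are $O(\ell)$ values of $w$, so $\E\Xi^2\lessapprox1/n$. Lemmas \ref{oracle} and \ref{count} now give
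\[
\E|d^{\hat w}-\phi|_2^2\lessapprox n^{-1+\rho}.
\]

Let $f_R(x)=\mathbf 1_{\{|x|\le R\}}\sum_{j\in\Z}f(x+2Rj)$. Its Fourier series on $[-R,R]$ is $(2R)^{-1}\sum_{k\in\Z}\phi(u_k)e^{-\iota u_kx}$. Since $|\phi(u)|\le Cu^{-2}$, Parseval's identity gives
\[
\|\tilde f_n-f_R\|^2\le|d^{\hat w}-\phi|_2^2+C/n.
\]
Finally, $f\le C$ and $\P(|X_1|\ge jR)\le(C/(j\ell))^\ell$ for $j\ge1$. Hence
\[
\|f-f_R\|\le C\sum_{j\ge1}\P(|X_1|\ge jR)^{1/2}\le C/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $\alpha_j=4^{1-j}$ and $i_j=j-1$. These values are separated, since each exceeds twice the sum of the later ones. For large $n$, the coefficients of \eqref{model} with $\delta=(2n)^{-\kappa}$ or with $\delta=0$ satisfy $\sum_{i\ge1}|a_i|\le1/2$, and so $|h|_1\le2$. They belong to $\mathcal A(M,\kappa,K)$ once $K$ exceeds a constant $K_0(M,\kappa)$.

If $\rho>0$, apply Proposition \ref{prop} with $g=g_0$, $\eta=1/2$ and $\delta=(2n)^{-\kappa}$. All $g_\theta$ belong to $\mathcal G(\beta,L_0)$, and $H$ is a constant multiple of $n^\rho$. This proves the claim.

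If $\rho=0$, take $\delta=0$ and compare $g_0$ with $g_1(x)=g_0(x)(1+\tau\cos x)$, where $\tau=1/(4\sqrt n)$. Both belong to $\mathcal G(\beta,L_0)$ for large $n$. The Kullback--Leibler divergence between the laws of the two samples is at most $(n+M)\tau^2\le1/8$. As $\omega_0\ge0$, the marginal characteristic functions differ by at least
\[
\frac\tau2\,\omega_0(u-1)\prod_{j\ge2}\omega_0(\alpha_ju).
\]
This function has $L^2$ norm $c\tau$ with $c>0$. Le Cam's two-point bound gives the lower bound $c/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
We construct the coefficients together with a finitely branching tree of band-limited densities. At the start of stage $M$ we have separated values $\alpha_1,\dots,\alpha_M$, their lags, a finite list $\mathcal D_M$ of densities and a tolerance $\eta_M$. Initially $\alpha_1=1$, $i_1=0$, $\mathcal D_1=\{g_0\}$ and $\eta_1=1/4$.

Apply Proposition \ref{prop} to each $g\in\mathcal D_M$, with $\eta=\eta_M$ and $\delta=n^{-1/(4M\beta)}$. Then $H=n^{1/(4(M+1)(\beta+1))}$. The assumption on $\Lambda$ gives $\delta\le\Lambda(2n)$ for infinitely many $n$. Choose such an $n=n_M>i_M$ so large that the proposition applies to every $g\in\mathcal D_M$ and
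\[
\delta\le\eta_M,\qquad c_0H/n\ge4s_M^2,\qquad\text{where }s_M^2=Mn_M^{-1+\rho_{n_M}}.
\]
Set $\alpha_{M+1}=\delta$ and $i_{M+1}=2n_M$. The values stay separated because $2\delta<\mu$. The densities $g_\theta$ obtained from $g$ are its children, and $\mathcal D_{M+1}$ lists all children.

It remains to choose $\eta_{M+1}\le\eta_M/2$. The later stages will change the stage-$M$ process in two ways. First, they replace a density $g\in\mathcal D_{M+1}$ by a density $g'$ with $|g'-g|\le(e^{2\eta_{M+1}}-1)g$. Second, they add coefficients of total size at most $2\eta_{M+1}$, at lags greater than $4n_M$.

The stage-$M$ sample of size $n_M$ involves finitely many innovations. So the effect of the first change on its law tends to zero in total variation with $\eta_{M+1}$. The second change adds an independent vector whose coordinates have absolute mean at most $C\eta_{M+1}$. The stage-$M$ sample has a Lebesgue density, and translation is continuous in $L^1(\R^{n_M})$. So this effect also tends to zero in total variation. All marginal densities are bounded by $2\sup g_0$, so the change in the marginal density tends to zero in $L^2$. These limits are uniform over the later choices and over the finite list $\mathcal D_{M+1}$. Fix $\eta_{M+1}$ so small that the law of the sample changes by at most $1/8$ in total variation, and the marginal density changes by at most $s_M$ in $L^2$.

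Let $a_{i_j}=\alpha_j$ for all $j$, and let the other coefficients be zero. Since $\alpha_{M+1}\le\min\{2^{-M-1},\Lambda(i_{M+1})\}$, the sequence $a$ has the stated properties. Along each infinite branch of the tree the densities converge to a symmetric density $g\le2g_0$, whose characteristic function satisfies $[\phi_\varepsilon]_\beta\le[\omega_0]_\beta+1/2$. Thus $g\in\mathcal G(\beta,L_0)$.

Choose a branch at random, taking a uniformly distributed child at each stage. For the process with coefficients $a$ and the limiting density $g$, put
\[
p_M(g)=\P\big(\|\hat f_{n_M}-f\|\ge s_M\big).
\]
Proposition \ref{prop} and the choice of $\eta_{M+1}$ show that the average of $p_M(g)$ over the branch is at least $1/4-1/8$. By the reverse Fatou lemma, some branch has $\limsup_Mp_M(g)\ge1/8$. For its density,
\[
n_M^{1-\rho_{n_M}}\,\E\|\hat f_{n_M}-f\|^2\ge Mp_M(g)
\]
is unbounded in $M$.
\end{proof}

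\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\R^d$ for independent and mixing sequences. arXiv:2305.13572.

Beknazaryan, A., Sang, H. and Adamic, P. (2022). On the integrated mean squared error of wavelet density estimation for linear processes. arXiv:2211.09594.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Frees, E. W. (1994). Estimating densities of functions of observations. \emph{J. Amer. Statist. Assoc.} 89, 517--525.

Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. \emph{Probab. Theory Related Fields} 87, 253--274.

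Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 29--32.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. \emph{Canad. J. Statist.} 28, 799--815.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \emph{Ann. Statist.} 35, 815--843.

Schick, A. and Wefelmeyer, W. (2008). Convergence rates in weighted $L_1$ spaces of kernel density estimators for linear processes. \emph{ALEA} 4, 117--129.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118, 1151--1261.

Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

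Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{Proc. 38th ACM Symposium on Theory of Computing}, 140--149.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \emph{Ann. Statist.} 30, 1441--1459.
\endgroup

\bigskip
\noindent\textbf{Acknowledgement} The analysis of Step 1 adapts the argument for $\ell^1$-constrained least squares of E. Greenshtein and Y. Ritov (\emph{Bernoulli} 10 (2004), 971--988). Operator norms of principal submatrices, as used in Step 2, are a standard tool in sparse principal component analysis.

\end{document}
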